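# Adapting to Smoothness with Three Experts: A Short Proof of Universal Small-Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lu, Hu and Zhang (2020) showed that one online algorithm, UFO, has regret $O(\sqrt{L_*})$, $O(d\log L_*)$ and $O(\log L_*)$ on smooth losses that are convex, exp-concave and strongly convex, respectively. Here $L_*$ is the loss of the best fixed action and $d$ is the dimension. We give a short, self-contained proof of these guarantees and of the gradient-dependent bounds behind them. The proof uses a simpler algorithm, which runs three copies of one projected gradient step on the cone over the domain and adds them with weights that obey an exact identity. It needs no grid of learning rates and no knowledge of the horizon, and it removes the $\log\log T$ terms suppressed in the original statement. The same tools also recover the theorem for UFO itself.

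## Introduction

In online convex optimization, a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$ and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary. Its regret after $T$ rounds is
$$R(T)=\sum_{t=1}^T f_t(x_t)-L_*,\qquad L_*=\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$
The best possible regret depends on the curvature of the losses. A *universal* algorithm attains the right rate without being told the type or the amount of curvature.

Theorem 4 of Wang et al. (2020) gives three simultaneous regret bounds for the universal algorithm UFO. In each of them, the sum of squared gradient norms takes the place of $T$. For smooth nonnegative losses they become bounds in terms of $L_*$. There are two known routes to results of this kind.

- **Ensembles.** The original proof analyzes three different expert algorithms and a meta-algorithm, rounds the best learning rate to a grid, and solves an implicit inequality for each type of loss. The modular approach of Zhang et al. (2022) still needs a grid, three expert theorems and a second-order bound for the meta-algorithm.
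- **Lifting.** Asgari (2026) and Yang et al. (2026) remove the grid by learning on a cone. They must then control an exponentially growing weight. The former uses clipping and a corrected surrogate loss. The latter use an entropy-regularized joint problem, its dual, and a doubling loop.

We take the second route and show that none of these controls is needed. We keep three separate experts on the cone, cap the learning rate of two of them at $1/2$, and add their outputs. The analysis of the meta-algorithm is then a one-line identity, and one elementary lemma covers all three experts. Both logarithmic bounds come from the same matrix inequality, and all small-loss bounds come from one quadratic inequality.

Theorems 1 and 2 establish every guarantee of the original theorem for this algorithm. Like UFO, it knows only the domain and a gradient bound, and sees one gradient per round. Theorem 3, which they do not depend on, covers UFO itself.

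**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|\theta\|_A^2=\theta^\top A\theta$. For $A\succ0$, $\Pi_K^A$ is the projection onto $K$ in the norm $\|\cdot\|_A$. We write $g_t=\nabla f_t(x_t)$, and $x_*$ is a point attaining $L_*$.

## Related Work

The rates $O(\sqrt T)$, $O(d\log T)$ and $O(\log T)$ for known curvature are due to Zinkevich (2003) and Hazan et al. (2007), and Lemma 1 is their telescoping argument. Small-loss versions were proved by Srebro et al. (2010) for convex losses, by Orabona et al. (2012) for exp-concave losses, and by Wang et al. (2020) for strongly convex losses.

MetaGrad (van Erven and Koolen, 2016) introduced quadratic surrogate losses indexed by a learning rate, combined by an average tilted by that rate. Maler (Wang et al., 2019) and UFO added surrogates for strong convexity. We use the surrogates of MetaGrad and UFO. Later ensembles accept black-box experts (Zhang et al., 2022), project once per round (Yang et al., 2024), or adapt to gradient variation (Yan et al., 2024).

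The closest works are Asgari (2026) and Yang et al. (2026). Both use the change of variables $(\eta,u)\mapsto(\eta,\eta u)$, which makes the surrogates jointly convex.

- Asgari couples a lifted learner to gradient descent through a wealth identity, a precursor of (8). That paper also bounds stability by two scalar statistics, whose product corresponds to our $N_t$ in the strongly convex case. It does not treat exp-concave losses.
- Yang et al. treat all three types of losses and state their logarithmic bounds in terms of $\log T$. Our matrices $A_t^\ell$ and $A_t^s$ are theirs, and (9) plays the role of their Lemma 6.

These papers also have aims that we do not pursue, such as using a single learner or adapting to an unknown gradient bound.

Several other ingredients are borrowed. Our convex expert is the update of CBA$^+$ (Grand-Clément and Kroer, 2021). Truncated cones appear in Farina et al. (2022), and Grand-Clément et al. (2026) survey conic lifting. The weight update is Prod (Cesa-Bianchi et al., 2007), with one weight held fixed as in Sani et al. (2014). Cutkosky and Orabona (2018) learn a bet capped at $1/2$ by Newton steps, and Cutkosky (2019) combines learners by adding their outputs. Our contribution is the way these pieces are assembled, and the short proof of the full theorem that results.

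## Main Results

We fix the setting, describe the algorithm, and state its guarantees. All proofs follow the references.

### Preliminary

**Assumption 1.** The set $\mathcal X$ is closed and convex, with diameter at most $D$. After a translation, $0\in\mathcal X$.

**Assumption 2.** Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Definition 1.** We call $f$ *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave on $\mathcal X$. We call it *$\lambda$-strongly convex* if $f(u)\ge f(x)+\nabla f(x)^\top(u-x)+\frac\lambda2\|u-x\|^2$ for all $u,x\in\mathcal X$. We call it *$h$-smooth* if $\nabla f$ is $h$-Lipschitz.

As in Wang et al. (2020), smoothness and nonnegativity are used only through the inequality
$$\|g_t\|^2\le 4hf_t(x_t).\tag{1}$$
It holds when $f_t$ is nonnegative and $h$-smooth on $\mathbb R^d$, because then
$$0\le f_t(x_t-g_t/h)\le f_t(x_t)-\|g_t\|^2/(2h).$$
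The hypothesis must be read this way in the original proof too. Nonnegativity on $\mathcal X$ alone does not give (1), as $f(x)=x$ on $[0,1]$ shows.

For $u\in\mathcal X$, define
$$\widetilde R(u)=\sum_{t=1}^T g_t^\top(x_t-u),\qquad S_t=1+\frac1{G^2}\sum_{i=1}^t\|g_i\|^2,\qquad S=S_T,$$
$$V^\ell(u)=\sum_{t=1}^T\big(g_t^\top(x_t-u)\big)^2,\qquad V^s(u)=\sum_{t=1}^T\|g_t\|^2\|x_t-u\|^2 .$$
Convexity gives $R(T)\le\widetilde R(x_*)$.

Dividing points by $D$ and gradients by $G$ divides $\widetilde R$ by $GD$, divides $V^\ell$ and $V^s$ by $G^2D^2$, and leaves $S$ unchanged. We therefore take $G=D=1$ in the algorithms and lemmas, and restore the units in the theorems.

### A Universal Algorithm with Three Experts

**Review of UFO.** UFO uses the $C=\lceil\frac12\log_2T\rceil+1$ learning rates $\eta=2^{-i}/5$, $0\le i<C$. For each rate it runs three experts, with surrogate losses
$$q_t(y)=-\eta g_t^\top(x_t-y)+\eta^2p_t(y).$$
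Here $p_t(y)$ is $\|g_t\|^2$ for the convex expert, $(g_t^\top(x_t-y))^2$ for the exp-concave expert, and $\|g_t\|^2\|x_t-y\|^2$ for the strongly convex expert. UFO plays the average of the experts' points $y_t\in\mathcal X$ with weights proportional to $\eta\exp(-\sum_{i<t}q_i(y_i))$.

**Our Algorithm.** We let each expert learn its own $\eta$. The experts are indexed by $j\in\{c,\ell,s\}$ and work on the closed convex sets
$$K^c=\{(\eta,\eta u):\eta\ge0,\ u\in\mathcal X\},\qquad K^\ell=K^s=K^c\cap\{\eta\le\tfrac12\}.$$
For $\theta=(\eta,w)\in\mathbb R\times\mathbb R^d$, define the linear form
$$r_t(\theta)=g_t^\top(\eta x_t-w).$$
Its gradient has squared norm $(g_t^\top x_t)^2+\|g_t\|^2\le2\|g_t\|^2$. Define positive semidefinite matrices $P_t^j$ by
$$P_t^c=0,\qquad \|\theta\|^2_{P_t^\ell}=r_t(\theta)^2,\qquad \|\theta\|^2_{P_t^s}=\|g_t\|^2\|\eta x_t-w\|^2 .$$
Expert $j$ receives the loss $q_t^j(\theta)=-r_t(\theta)+\|\theta\|^2_{P_t^j}$. With $V^c=0$, we have
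$$\sum_{t=1}^Tq_t^j(\eta,\eta u)=-\eta\widetilde R(u)+\eta^2V^j(u).\tag{2}$$
For $j\in\{\ell,s\}$ and $x_t\in\mathcal X$, Cauchy–Schwarz and the cap on $\eta$ give
$$|r_t(\theta)|\le\|\theta\|_{P_t^j}\ \text{ for all }\theta,\qquad \|\theta\|_{P_t^j}\le\tfrac12\ \text{ for }\theta\in K^j.\tag{3}$$

> **Algorithm 1.** Start from $\theta_1^j=0$, $A_0^j=I$ and $W_0^\ell=W_0^s=1$. In round $t=1,2,\dots$:
>
> 1. Write $\theta_t^c+W_{t-1}^\ell\theta_t^\ell+W_{t-1}^s\theta_t^s=(\bar\eta,\bar\eta x_t)$, with $x_t=0$ if $\bar\eta=0$. Play $x_t$ and observe $g_t$.
> 2. For $j\in\{\ell,s\}$, set $W_t^j=W_{t-1}^j\big(1+r_t(\theta_t^j)\big)$.
> 3. For $j\in\{c,\ell,s\}$, set $A_t^j=A_{t-1}^j+P_t^j$ and
> $$\theta_{t+1}^j=\Pi_{K^j}^{A_t^j}\Big[\theta_t^j-\tfrac12(A_t^j)^{-1}\nabla q_t^j(\theta_t^j)\Big].$$

By (3) and induction, the weights stay positive. The sum in Step 1 therefore lies in the convex cone $K^c$, and $x_t\in\mathcal X$.

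The analysis uses two lemmas. The first is the standard bound for the update in Step 3, and the second bounds the sum that appears in it.

**Lemma 1.** *Let $K$ be closed and convex, and let $q_t$ be convex quadratics with Hessians $2P_t$. Let $A_0,A_1,\ldots\succ0$ satisfy $A_t-A_{t-1}\preceq P_t$. Put $\nabla_t=\nabla q_t(\theta_t)$ and $\theta_{t+1}=\Pi_K^{A_t}[\theta_t-\frac12A_t^{-1}\nabla_t]$. Then, for every $\theta\in K$,*
$$\sum_{t=1}^T\big(q_t(\theta_t)-q_t(\theta)\big)\le\|\theta_1-\theta\|^2_{A_0}+\frac14\sum_{t=1}^T\|\nabla_t\|^2_{A_t^{-1}}.$$

**Lemma 2.** *Let $k_\ell=d+1$ and $k_s=2$. For expert $j\in\{\ell,s\}$ of Algorithm 1,*
$$\frac14\sum_{t=1}^T\|\nabla_t\|^2_{A_t^{-1}}\le k_j\ln S .$$

**Theorem 1.** *Let $\Gamma^\ell=(d+2)\ln(2S)$ and $\Gamma^s=3\ln(2S)$. Under Assumptions 1 and 2, for every $T$, every $u\in\mathcal X$ and $j\in\{\ell,s\}$, Algorithm 1 satisfies*
$$\widetilde R(u)\le4GD\sqrt S,\tag{4}$$
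$$\widetilde R(u)\le\eta V^j(u)+\frac{\Gamma^j}{\eta}\qquad\text{for all }0<\eta\le\frac1{2GD}.\tag{5}$$
*In particular,*
$$\widetilde R(u)\le2\sqrt{V^j(u)\,\Gamma^j}+2GD\,\Gamma^j.\tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$R(T)\le\begin{cases}4GD\sqrt S&\text{for convex losses,}\\ 4(d+2)(GD+1/\alpha)\ln(2S)&\text{for $\alpha$-exp-concave losses,}\\ 6(GD+G^2/\lambda)\ln(2S)&\text{for $\lambda$-strongly convex losses.}\end{cases}$$
*If the losses are also nonnegative and $h$-smooth, or more generally if (1) holds, then*
$$S\le2+\frac{8hL_*}{G^2}+\frac{256h^2D^2}{G^2}.\tag{7}$$
*Up to additive constants, the three bounds are then $O(\sqrt{hL_*})$, $O(\frac d\alpha\log(1+hL_*))$ and $O(\frac1\lambda\log(1+hL_*))$.*

**Remark 1.** Since $V^s(u)\le G^2\sum_t\|x_t-u\|^2$, inequalities (4) and (6) at $u=x_*$ give the three simultaneous bounds in Theorem 4 of Wang et al. (2020). Theorem 2 gives its remaining claims. The explicit bounds in that paper's appendix contain $\ln(2\log T+6)$, which its $O$-notation treats as a constant. Theorems 1 and 2 have no such term.

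### The Original Algorithm

The same tools apply to UFO. The argument keeps the outline of the original proof, but Lemma 1 replaces the separate expert analyses. As in MetaGrad, the convex bound already follows from the exp-concave experts.

**Theorem 3.** *Let $\Lambda=\ln(3C)=O(\log\log T)$. There is a numerical constant $c_0$ such that, under Assumptions 1 and 2, UFO satisfies*
$$\widetilde R(u)\le c_0GD\big(\sqrt{\Lambda S}+\Lambda\big)$$
*for every $u\in\mathcal X$. It also satisfies (5) and (6) with $c_0(\Gamma^j+\Lambda)$ in place of $\Gamma^j$.*

**Remark 2.** The proof of Theorem 2 uses only (4) and (5). Its conclusions therefore hold for UFO too, up to numerical constants and the $\log\log T$ terms present in the original.

## Conclusion and Future Work

The universal small-loss bounds follow from a weight identity, the standard analysis of a projected gradient step, and one matrix inequality. The algorithm makes three projections per round instead of $\Theta(\log T)$. These are projections onto a cone or a truncated cone, and each may cost more than a projection onto $\mathcal X$. It would be interesting to find an equally short proof for gradient-variation bounds, or for unknown $G$.

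## Proof of Main Theorems

### Proof of Theorem 1

Take $G=D=1$. The linear form $r_t$ vanishes at $(\bar\eta,\bar\eta x_t)$, so Steps 1 and 2 give
$$r_t(\theta_t^c)+(W_t^\ell-W_{t-1}^\ell)+(W_t^s-W_{t-1}^s)=0 .$$
Since $q_t^c=-r_t$, summing over $t$ yields
$$W_T^\ell+W_T^s=2+\sum_{t=1}^Tq_t^c(\theta_t^c).\tag{8}$$

Apply Lemma 1 to expert $c$ with $\theta=(\eta,\eta u)$. Here $A_t=I$, $\|\theta\|^2\le2\eta^2$ and $\|\nabla_t\|^2\le2\|g_t\|^2$. By (2) and (8), for every $\eta\ge0$,
$$W_T^\ell+W_T^s+\eta\widetilde R(u)\le2+2\eta^2+\frac{S-1}2\le2S+2\eta^2.\tag{9}$$
The weights are positive. So $\eta=\sqrt S$ gives (4), and $\eta=0$ gives $W_T^\ell,W_T^s\le2S$.

Now let $j\in\{\ell,s\}$ and $a_t=r_t(\theta_t^j)$. By (3) and the inequality $a-a^2\le\ln(1+a)$ for $|a|\le\frac12$,
$$-\sum_{t=1}^Tq_t^j(\theta_t^j)\le\sum_{t=1}^T(a_t-a_t^2)\le\ln W_T^j\le\ln(2S).$$
For $0<\eta\le\frac12$, the point $(\eta,\eta u)$ lies in $K^j$. Hence (2) and Lemmas 1 and 2 give
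$$\eta\widetilde R(u)-\eta^2V^j(u)\le\ln(2S)+2\eta^2+k_j\ln S\le(k_j+1)\ln(2S)=\Gamma^j,$$
where we used $2\eta^2\le\frac12\le k_j\ln2$. This is (5). The choice $1/\eta=2+\sqrt{V^j(u)/\Gamma^j}$ gives (6). ∎

### Proof of Theorem 2

The convex bound follows from (4).

For strongly convex losses, $R(T)\le\widetilde R(x_*)-\frac{\lambda}{2G^2}V^s(x_*)$. Apply (5) with $1/\eta=2GD+2G^2/\lambda$.

For exp-concave losses, let $1/\gamma=GD+1/\alpha$ and $a=\gamma g_t^\top(x_t-x_*)$, so that $|a|<1$. Since $\gamma\le\alpha$, the function $e^{-\gamma f_t}$ is concave and lies below its tangent at $x_t$. Thus
$$\gamma\big(f_t(x_t)-f_t(x_*)\big)\le\ln(1+a)\le a-a^2/4 .$$
Summing gives $R(T)\le\widetilde R(x_*)-\frac\gamma4V^\ell(x_*)$. Apply (5) with $\eta=\gamma/4$.

Finally, (1) and (4) give
$$S\le1+\frac{4h}{G^2}\Big(L_*+4GD\sqrt S\Big)\le1+\frac{4hL_*}{G^2}+\frac S2+\frac{128h^2D^2}{G^2},$$
which rearranges to (7). ∎

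### Proof of Theorem 3

Take $G=D=1$. For each of the $3C$ experts of UFO, put $a_t=\eta g_t^\top(x_t-y_t)$ and $W_t=\exp(-\sum_{i\le t}q_i(y_i))$. Every surrogate satisfies $-q_t(y_t)\le a_t-a_t^2$, so $W_t\le W_{t-1}(1+a_t)$. The choice of $x_t$ makes the terms $W_{t-1}a_t$ sum to zero over the experts. The total weight thus never exceeds $3C$, and every expert has $-\sum_tq_t(y_t)\le\Lambda$.

The strongly convex and exp-concave experts start at $0$ and perform the update of Lemma 1 on $K=\mathcal X$. Their matrices $P_t$ are $\eta^2\|g_t\|^2I$ and $\eta^2g_tg_t^\top$, respectively. In both cases $\nabla_t=\eta g_t+2P_t(y_t-x_t)$ satisfies $\nabla_t\nabla_t^\top\preceq4P_t$.

- The strongly convex expert uses $A_t=\eta^2S_tI$. Its regret on the losses $q_t$ is at most $\eta^2+\sum_t\|g_t\|^2/S_t\le1+\ln S$.
- The exp-concave expert uses $A_t=\kappa I+\frac\beta2\sum_{i\le t}\nabla_i\nabla_i^\top$, with numerical constants $\kappa>0$ and $0<\beta\le\frac12$. So $A_t-A_{t-1}\preceq P_t$. The rank-one determinant formula gives $\frac\beta2\|\nabla_t\|^2_{A_t^{-1}}=1-\det A_{t-1}/\det A_t$. Its regret is therefore at most
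$$\kappa+\frac1{2\beta}\ln\frac{\det A_T}{\det A_0}\le\kappa+\frac d{2\beta}\ln\Big(1+\frac{\eta^2S}{\kappa d}\Big).$$
This is both $O(\Gamma^\ell)$ and $O(1+\eta^2S)$.

Since $V^\ell(u)\le S$, there is a numerical constant $c_1\ge1$ such that, at every grid point $\eta$,
$$\widetilde R(u)\le\eta V^j(u)+\frac{c_1(\Gamma^j+\Lambda)}\eta\qquad\text{and}\qquad\widetilde R(u)\le c_1\Big(\eta S+\frac\Lambda\eta\Big).$$
Both bounds extend to all $\eta\in(0,\frac12]$ with $3c_1$ in place of $c_1$. Above the smallest grid point $\eta_0\le1/(5\sqrt T)$, round $\eta$ down to the grid. On $(0,\eta_0]$ the right-hand sides are decreasing in $\eta$, because $V^j(u)\le S\le2T$ and $\Lambda\ge1$. Now choose $\eta$ as in the proof of (6). ∎

## Proof of Lemmas

### Proof of Lemma 1

Projection onto $K$ does not increase the $A_t$-distance to $\theta$, so
$$\|\theta_{t+1}-\theta\|^2_{A_t}\le\|\theta_t-\theta\|^2_{A_t}-\nabla_t^\top(\theta_t-\theta)+\tfrac14\|\nabla_t\|^2_{A_t^{-1}}.$$
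Since $q_t$ is quadratic, $q_t(\theta_t)-q_t(\theta)=\nabla_t^\top(\theta_t-\theta)-\|\theta_t-\theta\|^2_{P_t}$. Using $A_t-P_t\preceq A_{t-1}$, we get
$$q_t(\theta_t)-q_t(\theta)\le\|\theta_t-\theta\|^2_{A_{t-1}}-\|\theta_{t+1}-\theta\|^2_{A_t}+\tfrac14\|\nabla_t\|^2_{A_t^{-1}}.$$
Sum over $t$. ∎

### Proof of Lemma 2

We drop the index $j$. By (3) and Cauchy–Schwarz, every $\theta$ satisfies
$$|\nabla_t^\top\theta|\le|r_t(\theta)|+2\|\theta_t\|_{P_t}\|\theta\|_{P_t}\le2\|\theta\|_{P_t}.$$
It suffices to find positive numbers $N_t$ with $N_0=1$, $N_T\le S^k$ and
$$P_t\preceq\Big(1-\frac{N_{t-1}}{N_t}\Big)A_t.\tag{10}$$
Indeed, we then have
$$\frac14\|\nabla_t\|^2_{A_t^{-1}}=\max_{\theta\ne0}\frac{(\nabla_t^\top\theta)^2}{4\|\theta\|^2_{A_t}}\le1-\frac{N_{t-1}}{N_t}\le\ln\frac{N_t}{N_{t-1}},$$
and the sum telescopes.

**Expert $\ell$.** Take $N_t=\det A_t$. The eigenvalues of $A_t^{-1/2}A_{t-1}A_t^{-1/2}$ lie in $(0,1]$, so each is at least their product $N_{t-1}/N_t$. This is (10). Since $\operatorname{tr}P_t\le2\|g_t\|^2$, the AM–GM inequality gives
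$$N_T\le\Big(1+\frac{2(S-1)}{d+1}\Big)^{d+1}\le S^{d+1}.$$

**Expert $s$.** Here
$$\|(\eta,w)\|^2_{A_t}=\eta^2+\|w\|^2+\sum_{i\le t}\|g_i\|^2\|\eta x_i-w\|^2 .$$
Take $N_t=S_t\min_{w\in\mathbb R^d}\|(1,w)\|^2_{A_t}$. Then $N_0=1$, and the choice $w=0$ shows that $N_T\le S^2$.

Fix $t$ and use the coordinates $\eta$ and $v=\eta x_t-w$. For some $p>0$ and $b\in\mathbb R^d$,
$$\|\theta\|^2_{A_t}=p\eta^2+2\eta\,b^\top v+S_t\|v\|^2 .$$
Because $\|\theta\|_{P_t}^2=\|g_t\|^2\|v\|^2$, the form $A_{t-1}$ has the same expression with $S_{t-1}$ in place of $S_t$. Minimizing over $v$ at $\eta=1$ gives
$$N_t=pS_t-\|b\|^2,\qquad N_{t-1}=pS_{t-1}-\|b\|^2=N_t-p\|g_t\|^2 .$$
Minimizing over $\eta$ instead gives $\|\theta\|^2_{A_t}\ge S_t\|v\|^2-(b^\top v)^2/p\ge N_t\|v\|^2/p$. Therefore
$$\|\theta\|^2_{P_t}\le\frac{p\|g_t\|^2}{N_t}\|\theta\|^2_{A_t}=\Big(1-\frac{N_{t-1}}{N_t}\Big)\|\theta\|^2_{A_t},$$
which is (10). ∎
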